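\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Exploiting non-confounding covariates without assuming non-confounding in genome-wide case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained maximum likelihood test and the case-only test gain power over ordinary logistic regression by assuming that the exposure is independent of a covariate. They are invalid when the assumption fails. We determine how much of the gain a valid procedure can keep when $M$ exposures are tested in $n$ subjects. We treat a categorical covariate, common binary exposures and local effects, with $(\log M)^3=o(n)$. Let $e$ be the Pitman efficiency of ordinary logistic regression relative to the test that assumes independence, and let the confounded and the associated exposures each number at most $M^\kappa$. If $\kappa<e$, the whole gain can be kept asymptotically. If $\kappa>e$, no procedure with vanishing family-wise error rate can guarantee this. The threshold follows from explicit power envelopes for conditionally independent exposures, which allow any distribution of confounding. A weighted procedure that uses neither the disease prevalence nor any information about confounding attains the envelope for the false discovery rate, and attains the family-wise envelope when the associated exposures are not too numerous. For main effects, it is valid in finite samples whenever the null exposures are jointly independent of the disease given the covariate.
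\end{abstract}

\noindent KEY WORDS: Asymptotic relative efficiency; Case-control design; Case-only test; Multiple testing; Non-confounding covariate; Power envelope.

\section{Introduction}

In a randomized trial, adding a risk factor to a logistic regression improves the test of treatment effect \citep{robinson}. In a case-control study it can do the opposite \citep{kuo,pirinen}. The lost power can be recovered by using the disease prevalence together with the independence of exposure and covariate in the population \citep{clayton,zaitlen,zhang18}. For a binary exposure and a binary covariate, \citet{zhang22} compared the resulting constrained maximum likelihood test with the adjusted and unadjusted tests through Pitman efficiencies, and studied misspecification of the prevalence. Independence gives a similar gain in tests of interaction \citep{piegorsch,chatterjee}.

The weak point of these methods is the independence assumption itself. For a single exposure there is no way around it, because the ordinary conditional test is uniformly most powerful unbiased in the unrestricted model \citep{birch}. In a genome-wide scan, the assumption is plausible for most variants and false for an unknown subset, any member of which can produce a false discovery. Shrinkage \citep{mukherjee08} trades some bias for efficiency. Two-step methods preserve validity by using the non-robust part of the data only to filter or weight the hypotheses. They originated in family studies \citep{vansteen,ionita,won} and have been developed extensively for interaction scans \citep{murcray,dai,hsu,gauderman,kawaguchi}. These proposals have been compared mainly by simulation \citep{mukherjee12}. We know of no result that says how much of the gain a valid procedure can keep, or how much confounding it can tolerate.

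Related questions have been studied in general multiple testing. \citet{genovese} and \citet{ignatiadis} established error control with fixed and with data-driven weights. \citet{cai} constructed an asymptotically optimal two-sample procedure from an auxiliary statistic, with asymptotic error control. \citet{abraham} found the sharp testing boundary for sparse sequences without auxiliary statistics.

This paper answers the question for a categorical covariate and $M$ common binary exposures with local effects, when $(\log M)^3=o(n)$. There are three findings. First, for conditionally independent exposures, we bound the power of every valid procedure, including one that is told the prevalence and the distributions of the effects and of the confounding. Second, a procedure that is told none of these, and is valid in finite samples, attains the bound. For the family-wise error rate this requires that the associated exposures are not too numerous. Third, the gain from non-confounding survives in full up to about $M^{e}$ confounded exposures, and in general no further. The exponent $e$ is the Pitman efficiency of the adjusted test relative to the constrained test. The efficiency that measures the value of the assumption for one exposure therefore also determines how often the assumption may fail in a scan.

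\section{Models and Approaches}

Consider $n$ subjects with disease status $D\in\{0,1\}$, a covariate $X\in\{0,\dots,L-1\}$ with $L\ge2$, and binary exposures $E_1,\dots,E_M$ with $M\ge3$. Write $\ell=\log M$. Sampling may depend on $(D,X)$, and all statements are conditional on the sampled values of $(D,X)$. The cell $c=(d,x)$ contains $n_c=na_c\ge1$ subjects. Subjects are independent, and the exposure vectors in cell $c$ follow the population distribution given $(D,X)=c$. The number $Y_{jc}$ of subjects in cell $c$ with $E_j=1$ is then binomial with parameters $n_c$ and $\pi_{jc}$. We call $Y_j=(Y_{jc})_c$ the table of exposure $j$, and assume that
\begin{equation}\label{model}
(\logit\pi_{jc})_c\in\cN+\gamma_jz,
\end{equation}
where $\cN$ is a linear space of functions of the cell. The hypotheses are $H_j:\gamma_j=0$. An exposure is \emph{null} if $\gamma_j=0$ and \emph{associated} otherwise. We treat two problems together.
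\begin{itemize}
\item \emph{Main effects.} Here $\cN$ consists of the functions of $x$, and $z=d$. This is the logistic model $\logit\pr(D=1\mid X=x,E_j)=\beta_{jx}+\gamma_jE_j$, with no restriction on the joint distribution of $E_j$ and $X$.
\item \emph{Interactions.} Here $L=2$, $\cN$ is spanned by $1$, $d$ and $x$, and $z=dx$. Then $\gamma_j$ is the logistic interaction between $E_j$ and $X$.
\end{itemize}

Let $\langle g,h\rangle=\sum_ca_cg_ch_c$, with norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. Choose an orthonormal basis $1,\phi_1,\dots,\phi_r$ of $\cN$, and let $\phi_0$ be the normalized residual of $z$ after projection onto $\cN$. With the exposure frequency $\pi_j=\sum_ca_c\pi_{jc}$, define
\begin{equation}\label{mu}
\mu_{jc}=\frac{n^{1/2}(\pi_{jc}-\pi_j)}{\{\pi_j(1-\pi_j)\}^{1/2}},\qquad
\theta_j=\langle\mu_j,\phi_0\rangle,\qquad
\eta_j=(\langle\mu_j,\phi_k\rangle)_{k=1}^r .
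\end{equation}
A null exposure is \emph{confounded} if $\eta_j\ne0$. For main effects, this means that $E_j$ and $X$ are dependent in the population. For interactions, it also covers null exposures that have a main effect. Replacing every $\pi_{jc}$ by $Y_{jc}/n_c$ in $\pi_j$ and in \eqref{mu} gives the statistics $\hat\mu_j$, $U_j$ and $V_j$. They are set to zero if $E_j$ is constant in the sample. A \emph{contrast} is a unit vector $\psi$ orthogonal to $1$, and its test statistic is $\langle\hat\mu_j,\psi\rangle$.

The first approach, \textsc{Adj}, is ordinary logistic regression. For local effects, its score test corresponds to the contrast $\phi_0$. It also has an exact version. Let $T_j=(\sum_cg_cY_{jc})_{g\in\cN}$ denote the margins of the table. Under $H_j$, the conditional probability of a table $y$ given $T_j$ is proportional to $\prod_c\binom{n_c}{y_c}$. Let $P_j$ be twice the smaller of the two conditional tail probabilities of $\sum_cz_cY_{jc}$, each including the observed value, truncated at one. Note that $V_j$ is a function of $T_j$.

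The second approach assumes independence. For main effects it is the constrained method \textsc{AdjCon} of \citet{zhang18}. Let $p_x=\pr(D=1\mid X=x)$ be the population risk. At $\gamma_j=0$, the constrained likelihood has score $(E_j-\pi_j)(D-p_X)$ for $\gamma_j$. The score for the frequency is proportional to $E_j-\pi_j$, and the other scores are functions of $(D,X)$. The efficient score test therefore uses the contrast obtained by centring and normalizing $d-p_x$. We use this form as the benchmark and give it the true $p_x$. For interactions the benchmark is \textsc{CaseOnly}. Its contrast is proportional to $1/a_{11}$ in cell $(1,1)$, $-1/a_{10}$ in cell $(1,0)$, and zero in the control cells.

The third approach, which we call \textsc{AdjBin}, is as follows. Partition $\mathbb R^r$ into a grid of cubes $b$ of side $\ell^{-1/2}$. Choose non-random weights $w_b$ with $\sum_bw_b\le1$. We require $w_b$ to be at least a fixed positive multiple of the probability that $r$ independent standard Cauchy variables fall in $b$, and this probability is the default weight. Let $B_j$ be the cube containing $V_j$, let $N(b)$ be the number of exposures with $B_j=b$, and set
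\begin{equation}\label{Q}
Q_j=P_j\,N(B_j)/w_{B_j}.
\end{equation}
To control the family-wise error rate (FWER) at level $\alpha$, reject $H_j$ if $Q_j\le\alpha$. To control the false discovery rate (FDR), put $h_M=\sum_{k=1}^M1/k$. Let $R$ be the largest $k\in\{0,\dots,M\}$ for which at least $k$ of the $Q_j$ are at most $\alpha k/h_M$, and reject $H_j$ if $Q_j\le\alpha R/h_M$.

The device of binning by the value of a screening statistic and dividing by the observed bin size is taken from \citet{kawaguchi}, and the step-up rule is that of \citet{by}. \textsc{AdjBin} differs in using exact conditional $p$-values, fine bins in all $r$ directions, and polynomially decaying weights.

\section{Main Results}

Section \ref{s:valid} gives finite-sample validity, and Section \ref{s:env} gives the power envelopes. Section \ref{s:thr} derives the threshold for the number of confounded exposures, which Section \ref{s:eff} expresses in terms of relative efficiencies.

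\subsection{Finite-sample validity}\label{s:valid}

\begin{lemma}\label{l:valid}
Suppose that either (a) main effects are tested and the null exposures are jointly independent of $D$ given $X$, or (b) the null exposures are mutually independent given $(D,X)$. Then, for all $n$, $M$ and parameter values, the two versions of \textsc{AdjBin} satisfy $\mathrm{FWER}\le\alpha$ and $\mathrm{FDR}\le\alpha$, respectively.
\end{lemma}

The lemma is an exact form of the independent filtering principle \citep{dai}. Every exposure may be confounded, and case (a) does not restrict linkage disequilibrium.

\subsection{Power envelopes}\label{s:env}

We now let $n\to\infty$ with $L$ fixed. All other quantities may depend on $n$, except the positive constants $\epsilon$ and $C_0$ in the following conditions.
\begin{itemize}
\item[(C1)] $M\to\infty$, $\ell^3=o(n)$ and $\log(1/\alpha)=O(\log\ell)$. Also $a_c\ge\epsilon$ and $\epsilon\le\pi_{jc}\le1-\epsilon$.
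\item[(C2)] The vectors $(\pi_{jc})_c$ are random and independent over $j$, with non-random frequencies $\pi_j$. Each exposure is associated with probability $S/M$, where $1\le S\le M/2$. Given that exposure $j$ is null, $\eta_j$ has a distribution $G$ that does not depend on $j$.
\item[(C3)] Let $(\mu,\theta,\eta)$ be distributed as $(\mu_J,\theta_J,\eta_J)$ given $\gamma_J\ne0$, where $J$ is uniform on $\{1,\dots,M\}$. Then $|\theta|+|\eta|\le C_0\ell^{1/2}$, and $|\theta|/\log\ell\to\infty$ in probability.
\end{itemize}
No form is assumed for $G$, and the associated exposures may themselves depend on $X$. Condition (C3) includes log odds ratios of order $(\ell/n)^{1/2}$, which is the scale of genome-wide significance.

The \emph{power} of a procedure is its expected number of true rejections divided by $S$. We say that the exposures are \emph{conditionally independent} if they are mutually independent given $(D,X)$ and the parameters. To treat both error rates together, put
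\[
t=1\ \text{ for the FWER},\qquad t=S\ \text{ for the FDR}.
\]
Let $\xi\sim N(0,1)$ and $\zeta\sim N(0,I_r)$ be independent of each other and of $\mu$. For $s\ge1$ define
\begin{align}
\lambda(v)&=(M-S)\int\exp(-|v-\eta'|^2/2)\,dG(\eta'),\label{lambda}\\
\Pi(t,s)&=\pr\Big[(\theta+\xi)^2\ge2\log\frac{\max\{\lambda(\eta+\zeta),s\}}{t}\Big].\label{Pi}
\end{align}

\begin{theorem}\label{t:env}
Assume (C1)--(C3).

1. Under any dependence among the exposures, the power of \textsc{AdjBin} is at least $\Pi(t,S)-o(1)$.

2. Let the exposures be conditionally independent. Consider any procedure whose error rate, averaged over the parameters, is at most $\alpha$. It may be randomized and may depend on the prevalence and on the distribution of the parameters. Its power is at most
\[
\Pi(t,t)+\alpha+(\alpha/S)^{1/2}+o(1).
\]
Consequently, for conditionally independent exposures and $\alpha\to0$, \textsc{AdjBin} is asymptotically most powerful under FDR control. The same holds under FWER control if $|\theta|-(2\log S)^{1/2}\to\infty$ in probability.
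\end{theorem}

\textsc{AdjBin} does not depend on $G$, $S$ or the effects, so its optimality holds simultaneously for all of them. A term of order $\alpha$ is unavoidable in part 2, since a procedure may reject every hypothesis with a small probability.

The number $\lambda(v)$ measures how many null exposures have margins near $v$. The theorem says that an association must pay a multiplicity penalty for these exposures, and need not pay for the other null exposures.

\subsection{Threshold for the number of confounded exposures}\label{s:thr}

Let $\tau=(\theta^2+|\eta|^2)^{1/2}$. Let $\Phi$ be the standard normal distribution function, and $\Phi_2(\cdot,\cdot\,;\rho)$ its bivariate version with correlation $\rho$. Define
\begin{equation}\label{Psi}
\Psi=\Ex\,\Phi_2\Big(\tau-\sqrt{2\log(M/t)},\ |\theta|-\sqrt{2\log(K/t)}\,;\ |\theta|/\tau\Big).
\end{equation}

\begin{theorem}\label{t:K}
Assume (C1)--(C3). Suppose that the expected number of confounded null exposures is at most $K$, where $S\le K\le M/4$.

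1. Under any dependence among the exposures, the power of \textsc{AdjBin} is at least $\Psi-o(1)$.

2. Let the exposures be conditionally independent, and consider any procedure whose error rate tends to zero. Its power is at most $\Ex\,\Phi(\tau-\sqrt{2\log(M/t)})+o(1)$, even if no exposure is confounded. Its power is at most $\Psi+o(1)$ if, for some constant $C$ and with probability tending to one,
\begin{equation}\label{spread}
(M-S)\,G\{\eta':|\eta'-\eta|\le1\}\ge K\ell^{-C}.
\end{equation}
\end{theorem}

Thus $\Psi$ is the best power that can be guaranteed against $K$ confounded exposures, and it is attained without knowing $K$. The least favourable case is not contrived. Condition \eqref{spread} holds if the expected number of confounded exposures is $K$ and their $\eta_j$ are uniform on the ball of radius $C_0\ell^{1/2}+1$.

To compare with the benchmarks, let $\tau_\psi=|\langle\mu,\psi\rangle|$ for a contrast $\psi$. The \emph{$\psi$-test} rejects $H_j$ if $|\langle\hat\mu_j,\psi\rangle|\ge\Phi^{-1}\{1-\alpha/(2M)\}$.

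\begin{corollary}\label{c:thr}
Assume (C1)--(C3) and consider the FWER. Let $K=M^\kappa$ with $0<\kappa<1$ fixed, and let $S\le K$. Suppose that $\theta^2/\tau_\psi^2\to e\in(0,1)$ in probability.

1. If $\kappa<e$ and the expected number of confounded null exposures is at most $K$, then the power of \textsc{AdjBin} is at least that of the $\psi$-test minus $o(1)$.

2. If $\kappa>e$ and $\tau_\psi^2/(2\ell)\to\varrho\in(1,\kappa/e)$ in probability, then the power of the $\psi$-test tends to one. However, there is a model with the same associated exposures, conditional independence, and $K$ confounded null exposures in expectation, in which every procedure with $\mathrm{FWER}\to0$ has power tending to zero.
\end{corollary}

\subsection{Asymptotic relative efficiencies}\label{s:eff}

The exponent $e$ is a limiting ratio of noncentrality parameters, that is, the Pitman efficiency of \textsc{Adj} relative to the $\psi$-test. It is explicit for both benchmarks.

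\begin{proposition}\label{p:e}
Assume (C1)--(C3), and let the $a_c$ and $p_x$ converge. The formulas below are evaluated at their limits.

1. For main effects, suppose that each associated exposure is independent of $X$ in the population. Let $s_x=a_{1x}/(a_{0x}+a_{1x})$. For the \textsc{AdjCon} contrast, $\tau_\psi/\tau\to1$ and
\begin{equation}\label{e1}
\frac{\theta^2}{\tau_\psi^2}\to e=\frac{\Ex\{s_X(1-s_X)\}}{\Ex\{s_X(1-s_X)\}+\var(s_X-p_X)},
\end{equation}
where the moments refer to the distribution of $X$ in the sample.

2. For interactions, suppose that each associated exposure is independent of $X$ among the controls. For the \textsc{CaseOnly} contrast,
\begin{equation}\label{e2}
\frac{\theta^2}{\tau_\psi^2}\to e=\frac{a_{10}^{-1}+a_{11}^{-1}}{a_{00}^{-1}+a_{01}^{-1}+a_{10}^{-1}+a_{11}^{-1}} .
\end{equation}
\end{proposition}

For a binary covariate and a rare disease, \eqref{e1} reduces to $1/\lambda_0$ in the notation of \citet{zhang22}. In a balanced study of a rare disease, $e\approx0.94$ for a covariate with frequency $0.4$ and log odds ratio $1$, and $e\approx0.46$ for one with frequency $0.08$ and odds ratio $49$. If cases and controls have equal cell sizes, \eqref{e2} gives $e=1/2$, so the threshold for the case-only test is $M^{1/2}$.

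Consider the FWER in the setting of Proposition \ref{p:e}(1), with $S\le K=M^\kappa$ and $\theta^2/(2\ell)\to\vartheta$. By \eqref{Psi}, $\Psi$ tends to one if $\vartheta>\max(e,\kappa)$ and to zero if $\vartheta<\max(e,\kappa)$. Since $\theta^2$ is asymptotically proportional to $n\gamma^2$, the sample sizes required for detection are, to first order, in the ratio
\begin{equation}\label{ratio}
\textsc{AdjCon}:\textsc{AdjBin}:\textsc{Adj}\ =\ e:\max(e,\kappa):1.
\end{equation}
Only the last two methods remain valid under confounding.

The choice of weights matters. The scheme of \citet{ionita}, which is common in interaction scans, tests the exposure with screening rank $k$ at a level of order $\alpha/k^2$. It falls short of the envelope even without confounding.

\begin{proposition}\label{p:rank}
Assume (C1)--(C3), with conditionally independent exposures and no confounded null exposure. Suppose that $\theta^2/\tau^2\to e\in(0,1)$ and $\tau^2/(2\ell)\to\varrho<2/(2-e)$ in probability. Let $R_j$ be the rank of $|V_j|$ in decreasing order. Any procedure that rejects $H_j$ only if $2\Phi(-|U_j|)\le C/R_j^2$, for a constant $C$, has power tending to zero.
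\end{proposition}

In the same setting, with $S\le M^\kappa$ for some $\kappa<e$, the FWER version of \textsc{AdjBin} has power tending to one for every $\varrho>1$.

\appendix
\section*{Appendix}

Section \ref{a:valid} proves Lemma \ref{l:valid}. Section \ref{a:prelim} collects the approximations that Section \ref{a:env} uses to prove Theorem \ref{t:env}. Sections \ref{a:K} and \ref{a:prop} prove the remaining results, and Section \ref{a:disc} contains additional discussion.

\section{Proof of Lemma \ref{l:valid}}\label{a:valid}

Let $I$ be the set of null exposures. We first find a $\sigma$-field $\mathcal F$ such that, for every $j\in I$, $T_j$ is $\mathcal F$-measurable and $Y_j$ has the same distribution given $\mathcal F$ as given $T_j$. In case (b), take $\mathcal F=\sigma(T_j:j\in I)$. In case (a), let $\mathcal F$ record the unordered list of the subjects' vectors $(E_j)_{j\in I}$ in each stratum of $X$. Within a stratum these vectors are independent and identically distributed, regardless of disease status. Given $\mathcal F$, they are therefore assigned to the subjects uniformly at random, independently across strata. The case counts of $E_j$ are then independent hypergeometric variables with margins $T_j$, as required. In both cases $\pr(P_j\le x\mid\mathcal F)\le x$ for $x\ge0$.

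Let $N_0(b)$ count the null exposures in cube $b$, and put $W_j=w_{B_j}/N_0(B_j)$ for $j\in I$. The $W_j$ are $\mathcal F$-measurable and sum to at most one, and $Q_j\ge P_j/W_j$. Hence
\begin{equation}\label{pfer}
\sum_{j\in I}\pr(Q_j\le x)\le\Ex\sum_{j\in I}xW_j\le x .
\end{equation}
Taking $x=\alpha$ bounds the FWER.

The FDR version makes exactly $R$ rejections, by the maximality of $R$. If it rejects $H_j$, then $k_j=\lceil h_MQ_j/\alpha\rceil$ satisfies $1\le k_j\le R$. By \eqref{pfer}, $F(k)=\sum_{j\in I}\pr(k_j\le k)\le\alpha k/h_M$. Therefore
\[
\mathrm{FDR}\le\sum_{k=1}^M\frac{F(k)-F(k-1)}k=\frac{F(M)}M+\sum_{k=1}^{M-1}\frac{F(k)}{k(k+1)}\le\alpha.\qquad\square
\]

\section{Notation and preliminary results}\label{a:prelim}

From now on (C1)--(C3) hold and $n$ is large. The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$, $j$ or the parameter values. We repeatedly use $\ell n^{-1/2}=o(\ell^{-1/2})$.

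Fix an exposure, condition on its parameters, and drop the index $j$. For a table $y$, let
\[
Z_c(y)=\frac{n^{1/2}(y_c/n_c-\pi)}{\{\pi(1-\pi)\}^{1/2}},\qquad U^\circ=\langle Z,\phi_0\rangle,\qquad V^\circ=(\langle Z,\phi_k\rangle)_{k=1}^r .
\]
Let $Z^\perp$ be the component of $Z$ orthogonal to $\phi_0,\dots,\phi_r$. The vector $Z=Z(Y)$ has mean $\mu$, and $\langle\mu,1\rangle=0$. Hoeffding's inequality in each cell gives
\begin{equation}\label{hoef}
\pr(\|Z-\mu\|>x)\le4L\exp(-x^2/C).
\end{equation}
The sample frequency differs from $\pi$ by $O(n^{-1/2}|\langle Z,1\rangle|)$. Hence, if $|\langle Z,1\rangle|\le C\ell^{1/2}$, then for all contrasts $\psi$,
\begin{equation}\label{stud}
\langle\hat\mu,\psi\rangle=\{1+O(\sqrt{\ell/n})\}\langle Z,\psi\rangle .
\end{equation}

Stirling's formula gives $\pr(Y=y)\le Cn^{-L}$ for all $y$. It also gives the de Moivre--Laplace approximation: if $\rho_n^3=o(n^{1/2})$, then uniformly over $\|\mu\|\le\rho_n$ and $\|Z(y)\|\le\rho_n$,
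\begin{equation}\label{llt}
\pr_\mu(Y=y)=\{1+o(1)\}A_n\exp\{-\|Z(y)-\mu\|^2/2\}.
\end{equation}
Here $A_n$ is of exact order $n^{-L}$ and depends only on $\pi$ and the cell sizes. In \eqref{llt} the cell variances $\pi_c(1-\pi_c)$ have been replaced by $\pi(1-\pi)$, which changes the exponent by $O(\rho_n^3n^{-1/2})$.

\begin{lemma}\label{l:geo}
Let $\mathcal K$ be $\cN$ or $\cN+\mathbb Rz$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal K$. If $(\logit\pi_c)_c\in\mathcal K$, then $\|\mu\|\le C\|\mathcal P\mu\|$ and $\|\mu-\mathcal P\mu\|\le Cn^{-1/2}\|\mu\|^2$.
\end{lemma}

\begin{proof}
Put $\delta_c=\pi_c-\pi$ and $g_c=\logit\pi_c-\logit\pi$, so that $g\in\mathcal K$. The mean value theorem gives $4\delta_c^2\le\delta_cg_c$ and $|g_c|\le C|\delta_c|$. Thus
\[
4\|\delta\|^2\le\langle\delta,g\rangle=\langle\mathcal P\delta,g\rangle\le C\|\mathcal P\delta\|\,\|\delta\|,
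\]
which proves the first claim. The second follows from $\delta=\pi(1-\pi)g+O(\|\delta\|^2)$.
\end{proof}

In particular, a null exposure with $|\eta|=O(\ell^{1/2})$ has $\mu=\sum_k\eta_k\phi_k+o(\ell^{-1/2})$. An associated exposure has $\mu=\theta\phi_0+\sum_k\eta_k\phi_k+o(\ell^{-1/2})$.

\begin{lemma}\label{l:p}
Fix $C_1$. If $\|Z(y)\|\le C_1\ell^{1/2}$, then the exact $p$-value of $y$ is at most $6\exp\{-U^\circ(y)^2/2\}$.
\end{lemma}

\begin{proof}
Let $u=U^\circ(y)$ and suppose that $u\ge0$; the other case is symmetric. Let $\mathcal S$ be the set of tables with the same margins as $y$. The conditional null distribution on $\mathcal S$ can be computed under $\mu=0$. On $\mathcal S$, $U^\circ(y')$ is an increasing affine function of $\sum_cz_cy'_c$. It suffices to show that $\pr_0(U^\circ\ge u\mid\mathcal S)\le3\exp(-u^2/2)$.

The space $\mathcal H=\{m:\sum_cg_cm_c=0\text{ for all }g\in\cN\}$ does not depend on $n$ and has a basis of integer vectors. Every point of $\mathcal H$ is thus within a bounded distance of an integer point of $\mathcal H$. The vector with entries $u\{n\pi(1-\pi)\}^{1/2}a_c\phi_{0c}$ belongs to $\mathcal H$; let $m$ be a nearest integer point of $\mathcal H$. The shift $y'\mapsto y'-m$ preserves the margins, and
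\[
Z(y'-m)=Z(y')-u\phi_0+O(n^{-1/2}).
\]
Let $\rho_n=C_2\{\log(nM)\}^{1/2}$. If $y'\in\mathcal S$ has $U^\circ(y')\ge u$ and $\|Z(y')\|\le\rho_n$, then $y'-m$ is a table in $\mathcal S$, and \eqref{llt} gives
\[
\frac{\pr_0(Y=y')}{\pr_0(Y=y'-m)}=\{1+o(1)\}\exp\{-uU^\circ(y')+u^2/2\}\le2\exp(-u^2/2).
\]
The shift is injective, so these tables have total conditional probability at most $2\exp(-u^2/2)$.

By \eqref{hoef}, the tables with $\|Z\|>\rho_n$ have probability at most $4L(nM)^{-C_2^2/C}$. By \eqref{llt}, $\pr_0(\mathcal S)\ge\pr_0(Y=y)\ge C^{-1}n^{-L}M^{-C_1^2/2}$. For a large enough constant $C_2$, the ratio of these bounds is at most $M^{-C_1^2/2}\le\exp(-u^2/2)$.
\end{proof}

\begin{lemma}\label{l:bin}
Fix $C_1$. If a cube $b$ contains a point $v$ with $|v|\le C_1\ell^{1/2}$, then $\Ex N(b)\le C\max\{\lambda(v),S\}$.
\end{lemma}

\begin{proof}
The associated exposures contribute at most $S$, and $S\ge1$. It is therefore enough to show that a null exposure with parameter $\eta$ satisfies
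\begin{equation}\label{binprob}
\pr(V\in b)\le C\exp(-|v-\eta|^2/2)+1/M .
\end{equation}
By \eqref{hoef}, $\|Z-\mu\|\le C\ell^{1/2}$ outside an event of probability $1/M$. If this inequality holds and $V\in b$, then \eqref{stud} gives $|V^\circ-v|\le C\ell^{-1/2}$. This is possible only if $|\eta|\le C\ell^{1/2}$, which we may therefore assume. Lemma \ref{l:geo} then gives $\|\mu\|\le C\ell^{1/2}$.

Let $x=|v-\eta|$. The bound is trivial for $x\le1$. For $x>1$, put $\omega=(v-\eta)/x$. The event under consideration implies $\omega^\top(V^\circ-\eta)\ge x-C\ell^{-1/2}$. The left side is a sum of $n$ independent centred terms, each bounded by $Cn^{-1/2}$, with total variance $1+O(\sqrt{\ell/n})$. Since $x\le C\ell^{1/2}$, Bernstein's inequality bounds the probability by
\[
\exp\Big\{-\frac{(x-C\ell^{-1/2})^2}{2(1+C\sqrt{\ell/n})}\Big\}\le C\exp(-x^2/2).\qedhere
\]
\end{proof}

Let $\pr^*$ denote the joint distribution of the data, the parameters and the uniform index $J$, conditional on $\gamma_J\ne0$. The power of a procedure equals $\pr^*(H_J\text{ is rejected})$. Under $\pr^*$, symbols without an index refer to exposure $J$. For $s\ge1$ put
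\[
\Gamma_{t,s}=(U^\circ)^2/2-\log[\max\{\lambda(V^\circ),s\}/t].
\]

\begin{lemma}\label{l:normal}
The following hold under $\pr^*$.

1. With probability tending to one, $\|Z\|\le C\ell^{1/2}$. Also $\|Z^\perp\|=O_P(1)$. On a suitable probability space, $Z=\mu+\Xi+o_P(\ell^{-1/2})$, where $\Xi$ is independent of $\mu$ and standard normal with respect to $\langle\cdot,\cdot\rangle$. We take $\xi=\langle\Xi,\phi_0\rangle$ and $\zeta_k=\langle\Xi,\phi_k\rangle$.

2. The function $v\mapsto\log\max\{\lambda(v),s\}$ is Lipschitz with constant $(2\ell)^{1/2}$.

3. If $\Lambda$ is any function of $(\theta,\eta,\zeta)$, then $\pr\{|(\theta+\xi)^2/2-\Lambda|\le C\log\ell\}\to0$ for every constant $C$.

4. If $x_n=O(\log\ell)$, then $\pr^*(\Gamma_{t,s}\ge x_n)=\Pi(t,s)+o(1)$.
\end{lemma}

\begin{proof}
1. Generate the cell counts by quantile transformation from independent standard normal variables $\xi_c$. By the Berry--Esseen theorem, each standardized count equals $\xi_c+O_P(n^{-1/2})$. Lemma \ref{l:geo} gives $\pi_c-\pi=O(\sqrt{\ell/n})$, so
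\[
a_c^{1/2}(Z_c-\mu_c)=\xi_c+O_P(\sqrt{\ell/n}).
\]
This is the stated coupling. The two norm bounds follow from it and Lemma \ref{l:geo}.

2. Let $G_v$ be the probability measure proportional to $\exp(-|v-\eta'|^2/2)\,dG(\eta')$. Then $\nabla\log\lambda(v)=\int(\eta'-v)\,dG_v$. Jensen's inequality gives
\[
\exp\{|\nabla\log\lambda(v)|^2/2\}\le\int\exp(|v-\eta'|^2/2)\,dG_v(\eta')=(M-S)/\lambda(v).
\]
The gradient therefore has length at most $(2\ell)^{1/2}$ wherever $\lambda\ge1$.

3. Condition on $(\theta,\eta,\zeta)$. On $|\xi|\le|\theta|/2$, the function $(\theta+\xi)^2/2$ is monotone with slope at least $|\theta|/2$ in absolute value. The conditional probability is thus at most $2\Phi(-|\theta|/2)+4C\log\ell/|\theta|$. This tends to zero in probability by (C3).

4. By parts 1 and 2, replacing $(U^\circ,V^\circ)$ with $(\theta+\xi,\eta+\zeta)$ changes $\Gamma_{t,s}$ by $o_P(1)$. Now apply part 3.
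\end{proof}

Finally, let $N_1$ be the number of associated exposures. It has mean $S$ and variance at most $S$. The Cauchy--Schwarz inequality gives, for any event $\mathcal A$ not involving $J$,
\begin{equation}\label{bias}
\pr^*(\mathcal A)=S^{-1}\Ex(N_11_{\mathcal A})\le\pr(\mathcal A)+\{\pr(\mathcal A)/S\}^{1/2}.
\end{equation}

\section{Proof of Theorem \ref{t:env}}\label{a:env}

\subsection{Part 1: the power of \textsc{AdjBin}}

Only $O(\ell^r)$ cubes meet the ball of radius $C\ell^{1/2}$. By Markov's inequality and a union bound, all of them satisfy $N(b)\le\ell^{r+1}\Ex N(b)$, except on an event of probability $O(1/\ell)$. By \eqref{bias}, this event also has $\pr^*$-probability $o(1)$. Each of these cubes has weight $w_b\ge\ell^{-C}$.

By Lemma \ref{l:normal}(1) and \eqref{stud}, with $\pr^*$-probability tending to one, $B_J$ is such a cube, $\|Z\|\le C\ell^{1/2}$ and $|V-V^\circ|\le\ell^{-1/2}$. Lemmas \ref{l:p}, \ref{l:bin} and \ref{l:normal}(2) then give
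\[
Q_J\le\ell^C\exp\{-(U^\circ)^2/2\}\max\{\lambda(V^\circ),S\}=\ell^C\,t\exp(-\Gamma_{t,S}).
\]
Put $q=\alpha t/(\ell h_M)$. Since $\log(t/q)=O(\log\ell)$, Lemma \ref{l:normal}(4) yields
\begin{equation}\label{Qsmall}
\pr^*(Q_J\le q)\ge\Pi(t,S)-o(1).
\end{equation}
For the FWER, $t=1$ and $q\le\alpha$, so the claim follows.

For the FDR, $t=S$. Let $R'$ be the number of associated exposures with $Q_j\le q$. If $R'\ge S/\ell$, then $q\le\alpha R'/h_M$. In that case $R\ge R'$, and all of these $R'$ exposures are rejected. The number of true rejections is therefore always at least $R'-S/\ell$. Since $\Ex R'=S\,\pr^*(Q_J\le q)$, the claim follows from \eqref{Qsmall}. The argument has not used conditional independence.

\subsection{Part 2: the upper bound}

Under conditional independence, the indicators of association are independent given the data. The posterior odds that exposure $j$ is null are $O_j=m_{0j}(Y_j)/m_{1j}(Y_j)$, where
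\[
m_{0j}(y)=M\,\pr(\gamma_j=0,Y_j=y),\qquad m_{1j}(y)=M\,\pr(\gamma_j\ne0,Y_j=y)\le CSn^{-L}.
\]
Suppose that $\|Z(y)\|\le C\ell^{1/2}$. The values $\eta'$ with $|\eta'-V^\circ|>2\ell^{1/2}$ contribute at most $1/M$ to $\lambda(V^\circ)$. For the other values, Lemma \ref{l:geo} shows that the corresponding null mean $\mu'$ satisfies
\[
\|Z-\mu'\|^2=(U^\circ)^2+|V^\circ-\eta'|^2+\|Z^\perp\|^2+o(1)
\]
uniformly. Integrating \eqref{llt} over these values gives
\begin{equation}\label{odds}
\frac{m_{0j}(y)}{m_{1j}(y)}\ge\frac{\lambda(V^\circ)-1/M}{CS}\exp\Big\{-\frac{(U^\circ)^2+\|Z^\perp\|^2}2\Big\}.
\end{equation}

Call exposure $j$ \emph{doubtful} if $O_j\ge\ell^2t/S$. If $\Gamma_{t,t}<-3\log\ell$, then $\lambda(V^\circ)>\ell^3t\exp\{(U^\circ)^2/2\}$. By \eqref{odds} and Lemma \ref{l:normal}(1), exposure $J$ is then doubtful, except on an event of $\pr^*$-probability $o(1)$. Lemma \ref{l:normal}(4) now gives
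\begin{equation}\label{clear}
\pr^*(J\text{ is not doubtful})\le\Pi(t,t)+o(1).
\end{equation}
Let $R_d$ be the number of doubtful exposures that the procedure rejects, and let $R_a$ be the number of these that are associated. For each error rate we find an event $\mathcal A$ such that
\begin{equation}\label{event}
\pr(\mathcal A)\le\alpha+1/\ell,\qquad\Ex(R_a1_{\mathcal A^c})\le S/\ell .
\end{equation}
Posterior probabilities below are also conditional on any randomization used by the procedure.

For the FWER, take $\mathcal A=\{R_d>S/\ell\}$. The second inequality in \eqref{event} is immediate. On $\mathcal A$, the posterior probability of no false rejection is at most
\[
(1+\ell^2/S)^{-R_d}\le(1+R_d\ell^2/S)^{-1}\le1/\ell .
\]
Hence $\alpha\ge\pr(\mathcal A)-1/\ell$.

For the FDR, take $\mathcal A=\{R_d>\ell S\}$. A doubtful exposure is associated with posterior probability at most $\ell^{-2}$, so $\Ex(R_a1_{\mathcal A^c})\le\ell^{-2}\ell S$. On $\mathcal A$, the false discovery proportion is at least $1-N_1/(\ell S)$. Again $\alpha\ge\pr(\mathcal A)-1/\ell$.

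Since $R_a\le N_1$, \eqref{bias} and \eqref{event} give $\Ex R_a/S\le\alpha+(\alpha/S)^{1/2}+o(1)$. Adding \eqref{clear} proves part 2.

For the final assertion, \textsc{AdjBin} is valid by Lemma \ref{l:valid}(b). The leading terms of the two bounds coincide for the FDR. For the FWER, $\Pi(1,1)-\Pi(1,S)\le\pr\{(\theta+\xi)^2<2\log S\}\to0$. \hfill$\square$

\section{Proof of Theorem \ref{t:K} and Corollary \ref{c:thr}}\label{a:K}

\begin{proof}[Proof of Theorem \ref{t:K}]
Let $\bar\lambda(v)=\max\{M\exp(-|v|^2/2),K\}$. The expected number of null exposures with $\eta_j=0$ lies between $M/2$ and $M$. Therefore
\begin{equation}\label{sandwich}
\tfrac12M\exp(-|v|^2/2)\le\lambda(v),\qquad\max\{\lambda(v),S\}\le2\bar\lambda(v).
\end{equation}
Under \eqref{spread} we also have $\lambda(\eta+\zeta)\ge K\ell^{-C}\exp\{-(|\zeta|+1)^2/2\}$, and hence
\[
\log\lambda(\eta+\zeta)\ge\log\bar\lambda(\eta+\zeta)-O_P(\log\ell).
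\]
Define
\begin{align*}
\bar\Pi&=\pr[(\theta+\xi)^2\ge2\log\{\bar\lambda(\eta+\zeta)/t\}]\\
&=\pr\{(\theta+\xi)^2+|\eta+\zeta|^2\ge2\log(M/t),\ (\theta+\xi)^2\ge2\log(K/t)\}.
\end{align*}
Lemma \ref{l:normal}(3) gives $\Pi(t,S)\ge\bar\Pi-o(1)$. Under \eqref{spread} it also gives $\Pi(t,t)\le\bar\Pi+o(1)$. Because $|\theta|\to\infty$ in probability,
\begin{align*}
\{(\theta+\xi)^2+|\eta+\zeta|^2\}^{1/2}&=\tau+(\theta\xi+\eta^\top\zeta)/\tau+o_P(1),\\
|\theta+\xi|&=|\theta|+\mathrm{sign}(\theta)\xi+o_P(1).
\end{align*}
Given $(\theta,\eta)$, the two middle terms on the right are standard normal with correlation $|\theta|/\tau$. Hence $\bar\Pi=\Psi+o(1)$. Using only the first inequality in \eqref{sandwich}, the same argument gives $\Pi(t,t)\le\Ex\,\Phi(\tau-\sqrt{2\log(M/t)})+o(1)$. Now apply Theorem \ref{t:env}. In its second part, take $\alpha$ to be the larger of $1/\ell$ and the error rate of the procedure.
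\end{proof}

\begin{proof}[Proof of Corollary \ref{c:thr}]
By (C1), the critical value of the $\psi$-test is $(2\ell)^{1/2}+o(1)$. By \eqref{stud} and Lemma \ref{l:normal}(1), its power is
\begin{equation}\label{bench}
\Ex\,\Phi\{\tau_\psi-(2\ell)^{1/2}\}+o(1).
\end{equation}
Lemma \ref{l:geo} gives $\tau_\psi\le\|\mu\|=\tau+o(1)$.

For part 1, fix $\varrho'\in(\kappa/e,1)$. The event $\tau_\psi^2<2\varrho'\ell$ contributes $o(1)$ to \eqref{bench}. On its complement, $|\theta|-(2\kappa\ell)^{1/2}\to\infty$ in probability, so the integrand of \eqref{Psi} is at least $\Phi\{\tau_\psi-(2\ell)^{1/2}\}-o_P(1)$. Thus $\Psi$ is at least \eqref{bench} minus $o(1)$, and Theorem \ref{t:K}(1) applies.

For part 2, \eqref{bench} tends to one because $\varrho>1$, and $\Psi\to0$ because $\theta^2/(2\ell)\to e\varrho<\kappa$. Let $G$ spread mass $K/(M-S)$ uniformly over the ball of radius $C_0\ell^{1/2}+1$ and put the rest at zero. Then \eqref{spread} holds, and Theorem \ref{t:K}(2) gives the result.

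It remains to check that null exposures with these values of $\eta_j$ exist. The map that sends $g\in\cN$ to the projection of $\logit^{-1}(\logit\pi_j+g)$ onto $\cN$ has derivative $\pi_j(1-\pi_j)$ times the identity at $g=0$, and has bounded second derivatives. By the inverse function theorem, every $\eta_j=O(\ell^{1/2})$ is realized with frequency $\pi_j$ by some $g=o(1)$. Condition (C1) then holds with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Proof of Propositions \ref{p:e} and \ref{p:rank}}\label{a:prop}

\begin{proof}[Proof of Proposition \ref{p:e}]
1. By (C3) and Lemma \ref{l:geo}, $\gamma=O(\sqrt{\ell/n})$. Let $\pi^*$ be the population frequency of the exposure. Independence and Bayes' formula give
\[
\logit\pi_{dx}=\logit\pi^*+\gamma d-\log\frac{1+\exp(\beta_x+\gamma)}{1+\exp(\beta_x)}=\logit\pi^*+\gamma(d-p_x)+O(\gamma^2).
\]
Let $h$ be the centred version of $d-p_x$, so that $\psi=h/\|h\|$. Then
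\[
\mu=\gamma\{n\pi(1-\pi)\}^{1/2}\{h+O(\gamma)\}.
\]
Since $h\in\cN+\mathbb Rz$, we obtain $\tau_\psi/\tau\to1$ and $\theta^2/\tau_\psi^2=\langle h,\phi_0\rangle^2/\|h\|^2+o(1)$. Now $d-p_x=(d-s_x)+(s_x-p_x)$. The second term lies in $\cN$. The first is a multiple of $\phi_0$ with squared norm $\Ex\{s_X(1-s_X)\}$. This proves \eqref{e1}.

2. Here $\phi_0$ is proportional to $(-1)^{d+x}/a_{dx}$, and $\mu_{00}=\mu_{01}$. Hence $\theta^2=(\mu_{11}-\mu_{10})^2/\sum_ca_c^{-1}$, while $\tau_\psi^2=(\mu_{11}-\mu_{10})^2/(a_{10}^{-1}+a_{11}^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rank}]
The condition on $\varrho$ is equivalent to $\varrho e<2\{1-\varrho(1-e)\}$. Choose $x\in(\varrho(1-e),1)$ with $\varrho e<2(1-x)$. Of order $n^L$ tables have $Z$ within unit distance of $\{(2x\ell)^{1/2}+2\}\phi_1$. Summing \eqref{llt} over them and using \eqref{stud} shows that a null exposure has $|V_j|^2\ge2x\ell$ with probability at least $M^{-x-o(1)}$. By independence, at least $M^{1-x-o(1)}$ exposures satisfy this inequality with $\pr^*$-probability tending to one.

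By Lemma \ref{l:normal}(1), $|V_J|^2/(2\ell)\to\varrho(1-e)<x$ in probability. With probability tending to one, therefore, $C/R_J^2\le M^{-2(1-x)+o(1)}$. This is smaller than $2\Phi(-|U_J|)=M^{-\varrho e+o_P(1)}$.
\end{proof}

\section{Additional discussion}\label{a:disc}

For one exposure, the margins of the table carry evidence of association that can also be produced by confounding. In a scan, the other exposures show how often such margins occur. At the detection boundary of \textsc{AdjCon}, about $M^e$ unconfounded null exposures have margins like those of an associated exposure by chance alone. Confounded exposures begin to matter only when they outnumber these. This is the reason for the threshold.

Theorem \ref{t:env} also covers confounding that is weak but affects every exposure. Let $G$ be $N(0,\sigma^2I_r)$ with $\sigma$ fixed, conditioned on the ball of radius $n^{1/4}$. For $|v|=O(\ell^{1/2})$, $\lambda(v)$ is of order $M\exp[-|v|^2/\{2(1+\sigma^2)\}]$. For bounded $S$, the first-order detection boundary is therefore $\theta^2+|\eta|^2/(1+\sigma^2)=2\ell$. A fraction $1/(1+\sigma^2)$ of the additional noncentrality is retained.

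The optimality statements are asymptotic, and the convergence can be slow. The proof gives up a power of $\log M$ in the significance level, so the default weights need not improve on \textsc{Adj} in a particular study when $e$ is close to one. We have not studied finite-sample power numerically. An approximate prevalence can be used to move weight toward the cubes in which associations are expected. Such a choice does not affect validity, and it preserves optimality provided that a fixed fraction of the default weights is kept.

Several restrictions remain. The covariate is categorical and observed, the exposures are common, and the effects are local. For interactions, exact validity has been proved only for conditionally independent null exposures. The lower bounds on power allow arbitrary linkage disequilibrium, but the upper bounds do not, and a procedure that exploits a known correlation structure may do better.

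\end{document}
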